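# Rate Dichotomy for Counterfactual Regret Minimization in Almost Every Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Regret Minimization (CFR) approximates a Nash equilibrium of a two-player zero-sum Extensive-Form Game (EFG) at a guaranteed rate of $O(1/\sqrt T)$. This guarantee is commonly regarded as pessimistic for typical games. In this paper, we determine the rate of vanilla CFR, with simultaneous updates and uniform averaging, on every game tree and for almost all payoffs. If equilibrium play involves no randomization, CFR reaches an exact equilibrium after finitely many iterations, and its exploitability is $O(1/T)$. Otherwise, for almost every initial regret vector, the current strategy diverges, and the exploitability has order $1/\sqrt T$ outside a set of iterations of arbitrarily small logarithmic density. The proof starts from the equivalence between CFR and Follow-the-Regularized-Leader. It shows that CFR expands volume in the space of regrets whenever the players' random choices interact.

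## 1 Introduction

An Extensive-Form Game (EFG) models sequential decisions under imperfect information. In the two-player zero-sum case, the standard solver is Counterfactual Regret Minimization (CFR) [1], which runs Regret Matching (RM) [2] at every decision point. After $T$ iterations its average strategy has exploitability $O(1/\sqrt T)$. CFR and its variants often look much faster than this in experiments. It is therefore natural to ask how fast CFR converges in a given game.

Existing evidence for the tightness of the bound concerns worst cases and special games. Burch [3] studied the worst-case regret of CFR. Farina et al. [4] gave a $3\times3$ game in which variants of RM+ are numerically slow. Bailey and Piliouras [5] proved a tight $\sqrt T$ regret bound for fixed-step gradient descent in $2\times2$ games. Recent work obtains faster rates by changing RM [6], or studies alternating updates [7, 8]. To our knowledge, the rate of CFR in a typical EFG was not known.

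Another line of work connects CFR with Follow-the-Regularized-Leader (FTRL). The connection was first made at a single decision point [9, 10]. Liu, Jiang, Li and Li [11] extended it to the whole tree, and noted that their analysis did not yet improve the theory of CFR itself. For FTRL with a prescribed regularizer in normal-form games, two tools are available: an energy that repels the iterates from interior equilibria [12, 13], and the volume expansion discovered by Cheung and Piliouras [14]. We use both ideas. The difficulty is that the regularizer of CFR depends on the trajectory, and its weights can grow at unrelated speeds at different decision points.

The contributions of the paper are:

- **A dichotomy.** In almost every EFG, CFR either stops at an exact equilibrium or converges at order $1/\sqrt T$, for almost every initial regret vector. The second case occurs exactly when equilibrium play involves randomization (Theorem 3.5).
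- **A lower bound for every game.** For almost every initial regret vector, the squared regret is at least the cumulative variance of the players' own randomization, up to a logarithm, although CFR never samples (Theorem 3.4).
- **Results for every initialization**, including the usual one. In every game, the rate is $O(1/T)$ if and only if CFR stops. In a matrix game with a unique equilibrium, the only alternative is $\Theta(1/\sqrt T)$ (Theorems 3.6 and 3.7).

## 2 Preliminaries

We consider finite two-player zero-sum EFGs with perfect recall and positive chance probabilities. The notation follows [11], except that both players are treated together. The symbols $c$ and $C$ denote positive constants that may change from line to line. They may depend on the game and the initial regrets, but not on the iteration. "Almost every" refers to Lebesgue measure.

### 2.1 Sequence-Form Strategy

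Let $\mathcal J$ be the set of decision points of both players. Each player has a root decision point, possibly with a single action. A decision point $j$ has $n_j$ actions and a parent sequence $p_j$. A sequence is a pair $\sigma=(j,a)$, and $\mathcal C_{j,a}$ is the set of its child decision points. There are $N$ sequences.

Local decisions $\hat z_j\in\Delta^{n_j}$ define a sequence-form profile $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$ through $z[j]=z[p_j]\hat z_j$, where $z[p_j]=1$ at a root. The vertices of $\mathcal Z$ are the *pure profiles*. A leaf $h$ has a chance probability $\mathrm{ch}(h)$, a loss $u(h)$ for player 1, and last sequences $\sigma_1(h),\sigma_2(h)$. The expected loss is
$$x^\top \mathbf Ay=\sum_h \mathrm{ch}(h)\,u(h)\,x[\sigma_1(h)]\,y[\sigma_2(h)].$$

Drawing one action independently from each $\hat z_j$ gives a random pure profile $\pi=(\pi_1,\pi_2)$ with mean $z$. We write $\operatorname{Var}(z)$ for the variance of $\pi_1^\top\mathbf A\pi_2$. Chance moves are averaged out in this quantity.

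### 2.2 Nash Equilibrium and the Essential Game

Let $v$ be the value of the game, and let $\mathbf Fz=(\mathbf Ay,-\mathbf A^\top x)$. The matrix $\mathbf F$ is skew-symmetric. The exploitability is $\epsilon(z)=\max_{z'\in\mathcal Z}\langle\mathbf Fz',z\rangle$, and it vanishes exactly at Nash equilibria.

A pure strategy is *essential* if some optimal mixture of pure strategies uses it. Let $\Pi^*$ be the set of pairs of essential strategies. By strict complementarity [15], each player has an optimal mixture that uses all of their essential strategies, and whose pure best responses are exactly the opponent's essential strategies. Let $z^*$ be the resulting equilibrium. Then $z^*=\sum_{\pi\in\Pi^*}\lambda_\pi\pi$ is a convex combination with all $\lambda_\pi>0$. Define
$$\kappa(z)=\langle\mathbf Fz^*,z\rangle,\qquad D(z)=\sum_{\pi\in\Pi^*}\langle\mathbf F\pi,z\rangle^2,\qquad \mathcal E=\{z\in\mathcal Z:D(z)=0\}.$$

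The function $\kappa$ is zero on $\Pi^*$ and positive on the other pure profiles. Checking on vertices gives
$$|\ell(z)|\le C_\ell\,\kappa(z)\quad\text{on }\mathcal Z,\text{ for every affine }\ell\text{ that vanishes on }\Pi^*. \tag{1}$$
Since $0\le\kappa(z)\le\lambda_\pi\langle\mathbf F\pi,z\rangle+\epsilon(z)$, we also have
$$|\langle\mathbf F\pi,z\rangle|\le C\epsilon(z)\quad\text{for }\pi\in\Pi^*. \tag{2}$$
So $\mathcal E$ contains every equilibrium. Each $z\in\mathcal E$ has $\kappa(z)=0$ and is an equilibrium of the game restricted to essential strategies. In particular, its expected loss is $v$.

### 2.3 Counterfactual Regret Minimization (CFR)

Given a profile $z^t$, the counterfactual losses and instantaneous regrets are
$$\hat l^t_j[a]=(\mathbf Fz^t)[j,a]+\sum_{k\in\mathcal C_{j,a}}\langle\hat l^t_k,\hat z^t_k\rangle,\qquad r^t_j=\langle\hat l^t_j,\hat z^t_j\rangle\mathbf 1-\hat l^t_j .$$
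CFR updates both players simultaneously:
$$R^t=R^{t-1}+r^t,\qquad \hat z^{t+1}_j=[R^t_j]^+/\beta^t_j,\qquad \beta^t_j=\|[R^t_j]^+\|_1 .$$
It outputs $\bar z^t=\frac1t\sum_{s\le t}z^s$, and we write $\epsilon_t=\epsilon(\bar z^t)$. As in [11], the initial regret vector has a positive part at every decision point:
$$R^0\in\mathcal O=\{R\in\mathbb R^N:[R_j]^+\ne0\text{ for all }j\}.$$
We call the resulting sequence a *run*. The initialization $R^0=0$ is treated in Remark 3.8.

The regret decomposition [1, 11] states that $\langle r^t,z\rangle=\langle\mathbf Fz^t,z^t-z\rangle=\langle\mathbf Fz,z^t\rangle$ for all $z\in\mathcal Z$. Hence
$$\langle R^t,z\rangle=\langle R^0,z\rangle+t\langle\mathbf Fz,\bar z^t\rangle. \tag{3}$$

### 2.4 CFR as FTRL

Let $w^t_j=\|[R^t_j]^+\|_2$ and $W_t=\sum_jw^t_j$. Each $w_j^t$ is nondecreasing and is $O(\sqrt t)$ (Lemma A.1). Define
$$\Psi_t(z)=\sum_jw^t_j\|z[j]\|_2,\qquad H_t(z)=\Psi_t(z)-\langle R^t,z\rangle .$$
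The Cauchy–Schwarz inequality at each decision point gives
$$H_t(z)\ge0\text{ on }\mathcal Z,\text{ with equality if and only if }z=z^{t+1}. \tag{4}$$
This is the form in which we use the equivalence of [11]. Their local regularizer $\frac12\beta_j^t(\|\hat z_j\|_2^2+\|\hat z_j^{t+1}\|_2^2)$ is the quadratic that touches $w_j^t\|\hat z_j\|_2$ from above at $\hat z_j^{t+1}$. By (3) and (4),
$$\Psi_t(z^{t+1})-C\le t\epsilon_t\le W_t+C. \tag{5}$$
The upper bound is the usual guarantee $\epsilon_t=O(1/\sqrt t)$.

## 3 Rate Analysis and its Applications

We begin with an example that suggests why regrets must grow.

**Example 3.1.** Consider matching pennies when all regrets are positive. Let $\xi$ and $\zeta$ be the differences between the two regrets of player 1 and of player 2. One iteration maps $(\xi,\zeta)$ to $(\xi-2\zeta/\beta_2,\ \zeta+2\xi/\beta_1)$. With $\beta_1,\beta_2$ held fixed, this map multiplies area by $1+4/(\beta_1\beta_2)$. Only a polynomially large region is reachable in $T$ iterations. So one expects that $\beta_1\beta_2$ cannot stay far below $T/\log T$, except from rare starting points.

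### 3.1 Two Kinds of Games and Two Kinds of Runs

**Definition 3.2.** A game is *pure* if no equilibrium randomizes at a decision point that it reaches with positive probability. A game is *mixed* if $\operatorname{Var}(z)>0$ for every $z\in\mathcal E$.

A pure game may still need randomized threats off the equilibrium path. No game is both pure and mixed. Since profiles in $\mathcal E$ have expected loss $v$, there is a simple test:
$$\text{if no pure profile has expected loss exactly }v,\text{ then the game is mixed.} \tag{6}$$

**Definition 3.3.** A run *freezes* if $z^t$ is eventually constant. It is *slow* if there is a $C$ such that, for every $\delta>0$,
$$\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\frac1t\,\mathbb 1\Big[\epsilon_t\le\frac\delta{\sqrt t}\Big]\le C\delta,\qquad
\limsup_{T\to\infty}\frac1T\sum_{2\le t\le T}\mathbb 1\Big[\epsilon_t\le\frac\delta{\sqrt{t\ln t}}\Big]\le C\delta. \tag{7}$$

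Since $\epsilon_t\to0$, a run can freeze only at an exact equilibrium, and then $\epsilon_T=O(1/T)$. A slow run satisfies
$$0<\limsup_{T\to\infty}\sqrt T\,\epsilon_T<\infty .$$
It also has $\epsilon_t=t^{-1/2+o(1)}$ along a set of iterations of density one.

### 3.2 Variance Bound: the Bridge

**Theorem 3.4.** *In every game, for almost every $R^0\in\mathcal O$,*
$$\sum_{t\le T}\frac{\operatorname{Var}(z^t)}{W_t^2}=O(\log T)\qquad\text{and}\qquad\sum_{t\le T}\frac{\operatorname{Var}(z^t)^2}{(1+t\epsilon_t)^2}=O(\log T).$$

The proof is given in Appendix C. The first bound implies $W_T^2\ge c\sum_{t\le T}\operatorname{Var}(z^t)/\log T$. The theorem holds with probability one if the initial regrets are drawn from any density on $\mathcal O$, however close to zero it is concentrated.

### 3.3 Dichotomy Theorem

**Theorem 3.5.**

1. *In a pure game, every run freezes. Hence $\epsilon_T=O(1/T)$.*
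2. *In a mixed game, for almost every $R^0\in\mathcal O$, the run is slow and $z^t$ does not converge.*
3. *Fix any game tree and its chance probabilities. For almost every vector of leaf losses, the game is either pure or mixed.*

The proof is given in Appendix D. No uniqueness of equilibrium is assumed. This matters because generic EFGs can have continua of equilibria that differ off the path.

### 3.4 Arbitrary Initial Regrets

The next two theorems have no exceptional initializations. Their proofs are given in Appendix B.

**Theorem 3.6.** *For every game and every run, the following are equivalent: (i) $\epsilon_T=O(1/T)$; (ii) $z^t$ converges; (iii) the run freezes.*

**Theorem 3.7.** *Suppose that the game has a unique equilibrium in sequence form, or has a fully mixed equilibrium.*

1. *Every run freezes or is slow.*
2. *If the game is a matrix game, a run that does not freeze has $c/\sqrt T\le\epsilon_T\le C/\sqrt T$ for all large $T$.*
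3. *If there is a fully mixed equilibrium, a run freezes only if $z^1$ is already an equilibrium.*

**Remark 3.8.** Theorems 3.5(1), 3.6 and 3.7 also hold for $R^0=0$, with uniform play wherever no regret is positive. As long as $w_j^t=0$, only the uniform decision has been used at $j$. The entries of $R^t_j$ are then nonpositive and sum to zero, so $R_j^t=0$. After some time $t_0$, the set of such $j$ no longer changes. Replacing these blocks by $\mathbf 1$ does not affect the play, so the tail is a run started in $\mathcal O$. Discarding the first $t_0$ iterations changes $t\epsilon_t$ by $O(1)$. Theorem 3.7(3) is checked separately in its proof.

## 4 Benchmark Games

The hypotheses can be checked without running CFR.

- **Kuhn poker.** There are six equally likely deals and the payoffs are integers. Pure profiles therefore have losses in $\frac16\mathbb Z$, whereas $|v|=1/18$. The game is mixed by (6).
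- **Leduc.** Pure profiles have losses in $\frac1{120}\mathbb Z$. The numerically known value $|v|\approx0.0856$ lies strictly between $10/120$ and $11/120$. Given that value, the game is mixed.
- **Random matrix games.** Almost every matrix has a unique equilibrium. If it is a pure saddle point, RM freezes. Otherwise, Theorems 3.5 and 3.7 give $\epsilon_T=\Theta(1/\sqrt T)$ for almost every such matrix and almost every $R^0$.

## 5 Conclusions and Future Work

In almost every game whose equilibrium play involves randomization, and from almost every initialization, the classical rate of vanilla CFR is its true rate. Faster convergence observed in such games must be transient, or must come from a change to the algorithm, such as alternation, clipping or reweighting. In particular, the experiments in [11] use alternating updates, which our theorems do not cover.

Three questions remain. Theorem 3.5(2) does not cover a prescribed initialization such as $R^0=0$. Outside matrix games, the lower bound holds for most iterations rather than all of them. Finally, a null set of games is neither pure nor mixed, and we do not know whether intermediate rates occur there.

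## Appendix A. Counterfactual Regret Minimization

Let $d_j^t=\|[R^t_j]^+-[R^{t-1}_j]^+\|_2$ and $\mu_t=\big(\sum_j(d^t_j/w^t_j)^2\big)^{1/2}$. The first lemma strengthens the monotonicity of $w_j^t$ proved in [11].

**Lemma A.1.**

(a) $(d_j^t)^2\le(w_j^t)^2-(w_j^{t-1})^2\le\|r_j^t\|_2^2$.

(b) $\sum_{s<t\le T}\mu_t^2\le2\sum_j\ln(w_j^T/w_j^s)$. In particular, $\sum_{t\le T}\mu_t^2=O(\log T)$. Also $\mu_t\to0$.

(c) $\|\hat z_j^{t+1}-\hat z_j^t\|\le Cd_j^t/w_j^t$. From iteration $t$ to $t+1$, each of $z$, $\hat l$ and $r$ changes by at most $C\mu_t$.

(d) If $t\ge2$ and $\hat z^t_j[a]>0$, then $|r^t_j[a]|\le d_j^{t-1}+d_j^t+C\mu_{t-1}$.

*Proof.* (a) We have $\langle r^t_j,[R_j^{t-1}]^+\rangle=0$. Hence $\langle[R_j^t]^+,[R_j^{t-1}]^+\rangle\ge\langle R_j^t,[R_j^{t-1}]^+\rangle=(w_j^{t-1})^2$, which gives the first inequality. The second follows from $w_j^t\le\|[R_j^{t-1}]^++r_j^t\|_2$.

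(b) Apply $1-s\le-\ln s$ with $s=(w_j^{t-1}/w_j^t)^2$. If $w_j^t$ is bounded, then $d_j^t\to0$ by (a). Otherwise $w_j^t\to\infty$ while $d_j^t$ stays bounded. So $\mu_t\to0$.

(c) The first claim follows by normalization. The other vectors are polynomials in $\hat z$.

(d) Here $R_j^{t-1}[a]>0$. If $r_j^t[a]\ge0$, then $r_j^t[a]\le d_j^t$. Otherwise, use $-r_j^t[a]\le-r_j^{t-1}[a]+C\mu_{t-1}$ and $-r_j^{t-1}[a]=R_j^{t-2}[a]-R_j^{t-1}[a]\le d_j^{t-1}$. ∎

We will also use $w_j^0\le w_j^{t-1}\le w_j^t\le Cw_j^{t-1}$. Define the one-step improvement
$$\iota_j^t=\langle\hat l_j^t,\hat z_j^t-\hat z_j^{t+1}\rangle=\langle r_j^t,\hat z_j^{t+1}\rangle .$$
Its nonnegativity is known from [16].

**Lemma A.2.**

(a) $\iota_j^t\ge(w_j^t-w_j^{t-1})/\sqrt{n_j}$.

(b) $\sum_{t\le T}\iota_j^t\le C\big(w_j^T+\sum_{t\le T}\mu_t^2\big)$.

(c) $W_T\le C\big(1+\sum_{t<T}\|z^{t+1}-z^t\|\big)$.

*Proof.* (a) We have $\beta_j^t\iota_j^t=\langle R_j^t-R_j^{t-1},[R_j^t]^+\rangle\ge w_j^t(w_j^t-w_j^{t-1})$, and $\beta_j^t\le\sqrt{n_j}\,w_j^t$.

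(b) We also have $\beta_j^t\iota_j^t=\langle r_j^t,[R_j^t]^+-[R_j^{t-1}]^+\rangle$. Only actions used at iteration $t$ or $t+1$ contribute. For $t\ge2$, Lemma A.1(c) and (d) give
$$\iota_j^t\le C\big(d_j^{t-1}+d_j^t+d_j^{t+1}+\mu_{t-1}+\mu_t\big)\,d_j^t/w_j^t .$$
Sum over $t$, using $2ab\le a^2+b^2$, $(d_j^t)^2/w_j^t\le2(w_j^t-w_j^{t-1})$ and $d_j^t/w_j^t\le\mu_t$.

(c) Let $V_j=\sum_{t<T}\|\hat l_j^{t+1}-\hat l_j^t\|_\infty$ and $v_j^t=\langle\hat l_j^t,\hat z_j^t\rangle$. Then
$$v_j^{t+1}-v_j^t=\langle\hat l_j^{t+1}-\hat l_j^t,\hat z_j^{t+1}\rangle-\iota_j^t .$$
Summing gives $\sum_{t\le T}\iota_j^t\le V_j+C$. Since $\iota_j^t\ge0$, it follows that $\sum_{t<T}|v_j^{t+1}-v_j^t|\le2V_j+C$. The recursion for $\hat l$ now gives, by bottom-up induction, $V_j\le C(1+\sum_{t<T}\|z^{t+1}-z^t\|)$. Apply (a). ∎

## Appendix B. Slow Runs and Frozen Runs

### B.1 A Criterion for Slow Runs

The first lemma says that a slowly moving sequence can rarely be far from $\mathcal E$ while its average is accurate.

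**Lemma B.1.** For every interval $I$ of iterations and every $g\ge1$,
$$\sum_{t\in I}D(z^t)\,\mathbb 1[t\epsilon_t\le g]\le Cg\Big(1+\sum_{t\in I}\mu_t\Big).$$

*Proof.* Fix $\pi\in\Pi^*$. Let $a_t=\langle\mathbf F\pi,z^t\rangle$ and $S_t=\sum_{s\le t}a_s$. By (2), $|S_t|\le Ct\epsilon_t$. So $t\epsilon_t\le g$ implies $|S_{t-1}|,|S_t|\le g'$, where $g'=Cg$.

Let $\phi$ be the projection onto $[-g',g']$. The number $a_t(\phi(S_t)-\phi(S_{t-1}))$ is always nonnegative, and it equals $a_t^2$ when $t\epsilon_t\le g$. By summation by parts, its sum over $I$ is at most $g'(2\max_t|a_t|+\sum_{t\in I}|a_{t+1}-a_t|)$. Apply Lemma A.1(c) and sum over $\pi$. ∎

**Lemma B.2.** Let $\chi_t\ge0$ satisfy $\sum_{t\le T}\chi_t/(1+t\epsilon_t)^2=O(\log T)$. If $D(z^t)+\chi_t\ge c$ for all large $t$, then the run is slow.

*Proof.* Let $I_n=(2^n,2^{n+1}]$ and
$$B_n=1+\sum_{t\in I_n}\Big(\mu_t^2+\frac{\chi_t}{(1+t\epsilon_t)^2}\Big).$$
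Then $\sum_{k\le n}B_k\le Cn$. Let $\varphi_n(g)$ be the fraction of $t\in I_n$ with $t\epsilon_t\le g$. For large $n$ and $g\ge1$, Lemma B.1 and Cauchy–Schwarz give
$$c\,2^n\varphi_n(g)\le Cg\sqrt{2^nB_n}+4g^2B_n .$$
Thus $\varphi_n(g)\le C(s+s^2)$ with $s=g\sqrt{B_n/2^n}$. Since $\varphi_n\le1$, we get $\varphi_n(g)\le Cg\sqrt{B_n/2^n}$.

Take $g=1+\delta2^{(n+1)/2}$. The block $I_n$ contributes at most $\varphi_n(g)\le C\delta B_n+C\sqrt{n2^{-n}}$ to the first sum in (7). Summing over blocks proves the first bound.

For the second bound, take $g=1+\delta\sqrt{2^{n+1}/(n\ln2)}$. Since $B_n\le Cn$, we get $\varphi_n(g)\le C\delta+o(1)$. ∎

### B.2 A Criterion for Freezing

**Lemma B.3.** If $z^\circ$ is a limit point of $(z^t)$ and $\langle R^t,z^\circ\rangle$ has a finite limit, then $H_t(z^\circ)\to0$ and $z^t\to z^\circ$.

*Proof.* Take a subsequence with $z^{t+1}\to z^\circ$, and let $z^\circ[p_j]>0$. Along the subsequence $\hat z_j^{t+1}\to\hat z_j^\circ$, so $R_j^t$ is eventually positive on the support of $\hat z_j^\circ$. Therefore
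$$\langle R_j^t,\hat z_j^\circ\rangle=w_j^t\,\frac{\langle\hat z_j^{t+1},\hat z_j^\circ\rangle}{\|\hat z_j^{t+1}\|_2}=(1-o(1))\,w_j^t\|\hat z_j^\circ\|_2 .$$
So $\langle R^t,z^\circ\rangle=(1-o(1))\Psi_t(z^\circ)$ along the subsequence. Since $\Psi_t(z^\circ)$ is nondecreasing, it converges to the limit of $\langle R^t,z^\circ\rangle$. Hence $H_t(z^\circ)\to0$ along the whole sequence.

The $j$-th term of $H_t(z^\circ)$ is at least $w_j^0\|z^\circ[j]\|_2\big(1-\cos\angle(\hat z_j^{t+1},\hat z_j^\circ)\big)$. So $\hat z_j^t\to\hat z_j^\circ$ whenever $z^\circ[p_j]>0$, which gives $z^t\to z^\circ$. ∎

**Lemma B.4.** If $\bar z^t\to z^\circ$, then $\langle\mathbf Fz^\circ,z^t\rangle=0$ for all large $t$. If $z^t\to z^\circ$, then the run freezes.

*Proof.* The limit $z^\circ$ is an equilibrium. By (3), $\langle R^t,\pi\rangle/t\to\langle\mathbf F\pi,z^\circ\rangle\le0$ for each pure profile $\pi$. Now $z^{t+1}$ is a mixture of pure profiles that use only actions of positive regret, and these have $\langle R^t,\pi\rangle>0$. For large $t$, they must therefore satisfy $\langle\mathbf F\pi,z^\circ\rangle=0$. This proves the first claim.

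If $z^t\to z^\circ$, then $\langle R^t,z^\circ\rangle$ is eventually constant by the first claim. So $H_t(z^\circ)$ is eventually nondecreasing. It is nonnegative and tends to zero by Lemma B.3, so it is eventually zero. By (4), $z^{t+1}=z^\circ$ for large $t$. ∎

**Lemma B.5.** Suppose that $\sum_t\kappa(z^t)<\infty$. If $(z^t)$ has a limit point in $\mathcal E$, the run freezes. Otherwise it is slow.

*Proof.* Let $z^\circ\in\mathcal E$ be a limit point. By (1), $|\langle\mathbf Fz^\circ,z^t\rangle|\le C\kappa(z^t)$, so $\langle R^t,z^\circ\rangle$ converges. Apply Lemmas B.3 and B.4. If there is no such limit point, then $\liminf_tD(z^t)>0$, and Lemma B.2 applies with $\chi_t=0$. ∎

### B.3 Proof for Theorem 3.6

Freezing implies (i) and (ii), and (ii) implies freezing by Lemma B.4. Under (i), $\sum_{t\le T}\kappa(z^t)\le T\epsilon_T$ is bounded and the run is not slow. So it freezes by Lemma B.5. ∎

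### B.4 Proof for Theorem 3.7

*Part 1.* If the equilibrium is unique, then $\bar z^t\to z^*$, and $\kappa(z^t)=0$ for large $t$ by Lemma B.4. If there is a fully mixed equilibrium, all pure strategies are essential and $\kappa\equiv0$. In both cases Lemma B.5 applies.

*Part 2.* There are two decision points, $1$ and $2$, so (5) gives $cW_t-C\le t\epsilon_t\le W_t+C$. Suppose the run does not freeze. Then $W_t\to\infty$ by Theorem 3.6, and $D(z^t)\ge c$ for large $t$ by Lemma B.5.

We first show that the two regret norms are comparable. We have
$$(x^{t+1})^\top\mathbf Ay^{t+1}-(x^t)^\top\mathbf Ay^t=\iota_2^t-\iota_1^t+(x^{t+1}-x^t)^\top\mathbf A(y^{t+1}-y^t).$$
By Lemma A.1, $|\sum_{t\le T}(\iota_1^t-\iota_2^t)|\le C\ln(2+W_T)$. Lemma A.2(a) and (b) then give $w_1^T\le C(w_2^T+\ln(2+W_T))$, and symmetrically for $w_2^T$. Hence $w_1^T,w_2^T\ge cW_T$ for large $T$.

Let $\alpha_n=2^{-n/2}W_{2^n}$. Suppose that $n$ is large and $\alpha_{n+1}<\alpha_n$. Then each $w_j$ grows by a bounded factor on $I_n$, so $\sum_{t\in I_n}\mu_t^2\le C$. Lemma B.1 with $g=CW_{2^{n+1}}$ gives $c\,2^n\le CW_{2^{n+1}}2^{n/2}$, that is, $\alpha_{n+1}\ge c$. In all cases, therefore, $\alpha_{n+1}\ge\min(\alpha_n,c)$. So $\alpha_n$ is bounded away from zero, and $W_T\ge c\sqrt T$ by monotonicity.

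*Part 3.* Suppose the run freezes at $z^\circ$. Since $z^\circ\in\mathcal E$ and every pure profile is essential, (3) gives $\langle R^t,z^\circ\rangle=\langle R^0,z^\circ\rangle$ for all $t$. Thus $H_t(z^\circ)$ is nondecreasing from $t=0$ and is eventually zero. So $H_0(z^\circ)=0$, and $z^1=z^\circ$.

If $R^0=0$, the same identity gives $\Psi_t(z^\circ)=H_t(z^\circ)=0$ for large $t$. Then the decision is uniform wherever $z^\circ[p_j]>0$, and again $z^\circ=z^1$. ∎

## Appendix C. Proof for Theorem 3.4

Write one iteration as a map $f:\mathcal O\to\mathcal O$, $f(R)=R+r(\hat z(R))$. It is locally Lipschitz, and it is rational on each open orthant contained in $\mathcal O$.

### C.1 The Jacobian and the Variance

Given $\hat z$, define vectors in $\mathbb R^N$ bottom-up by
$$q_{j,a}=e_{j,a}+\sum_{k\in\mathcal C_{j,a}}q_k,\qquad q_j=\sum_a\hat z_j[a]\,q_{j,a},\qquad b_{j,a}=q_{j,a}-q_j ,$$
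where $e_{j,a}$ is a coordinate vector. Then $z$ is the sum of $q_j$ over the two roots, and $r[\sigma]=-\langle b_\sigma,\mathbf Fz\rangle$. Let
$$M_{\sigma\tau}=-\langle b_\sigma,\mathbf Fb_\tau\rangle .$$
The matrix $M$ is bounded and skew-symmetric. Its entries vanish when $\sigma$ and $\tau$ belong to the same player.

Let $R$ have no zero coordinate. For a sequence $\tau$ at decision point $k$, put $\theta_\tau=\mathbb 1[R[\tau]>0]$. Then $\partial q_k/\partial R[\tau]=\theta_\tau b_\tau/\beta_k$. Every other $q$ depends on $R_k$ only through $q_k$, with a coefficient equal to its probability of reaching $k$. Hence
$$\frac{\partial z}{\partial R[\tau]}=z[p_k]\frac{\theta_\tau b_\tau}{\beta_k},\qquad\frac{\partial b_\sigma}{\partial R[\tau]}=\gamma_{\sigma k}\frac{\theta_\tau b_\tau}{\beta_k}.$$
Here $|\gamma_{\sigma k}|\le1$. Moreover, $\gamma_{\sigma k}=-1$ if $\sigma$ is a sequence at $k$, and $\gamma_{\sigma k}=0$ if $\sigma$ and $k$ belong to different players. So the Jacobian is
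$$f'(R)=I+M\Lambda+Y,\qquad\Lambda=\operatorname{diag}\Big(\frac{\theta_\tau z[p_k]}{\beta_k}\Big),\qquad Y_{\sigma\tau}=\gamma_{\sigma k}\frac{\theta_\tau r[\tau]}{\beta_k}. \tag{8}$$
Define
$$K=\Lambda^{1/2}M\Lambda^{1/2},\qquad m=\sum_{\tau=(k,a)}\frac{\theta_\tau|r[\tau]|}{\beta_k}.$$
Then $\|Y\|\le Cm$. Let $K_t$ and $m_t$ be the values at $R^{t-1}$. By Lemma A.1(d), $m_t\le C(\mu_{t-1}+\mu_t)$. Therefore
$$m_t\to0\qquad\text{and}\qquad\sum_{t\le T}m_t^2=O(\log T). \tag{9}$$

The same matrix $M$ appears in the variance. Draw actions $a_j\sim\hat z_j$ independently, and let $\pi$ be the resulting profile. The recursion for $q$ telescopes to $\pi-z=\sum_j\pi[p_j]\,b_{j,a_j}$. The $j$-th term has mean zero given all other draws, and it depends only on the draws at $j$ and its ancestors. So the terms are uncorrelated, and $\pi$ has covariance $\sum_\sigma z[\sigma]b_\sigma b_\sigma^\top$. Next,
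$$\pi_1^\top\mathbf A\pi_2-x^\top\mathbf Ay=(\pi_1-x)^\top\mathbf Ay+x^\top\mathbf A(\pi_2-y)+(\pi_1-x)^\top\mathbf A(\pi_2-y).$$
These three terms are uncorrelated, so
$$\operatorname{Var}(z)=\sum_\sigma z[\sigma]\,r[\sigma]^2+\frac12\sum_{\sigma,\tau}z[\sigma]z[\tau]\,M_{\sigma\tau}^2. \tag{10}$$

### C.2 Expansion and Injectivity

For $\rho,\eta>0$, let
$$\Omega_\rho=\{R:\ \beta_j(R)\ge\rho\text{ for all }j,\ \ m(R)\le\eta,\ \ \|\hat z(f(R))-\hat z(R)\|\le\eta\}.$$
In this subsection, constants depend only on the game and $\rho$.

**Lemma C.1.** If $\eta=\eta(\rho)$ is small enough, then $f$ is injective on $\Omega_\rho$. Moreover, at each $R\in\Omega_\rho$ with no zero coordinate, $\det f'(R)>0$ and
$$\ln\det f'(R)\ge c\|K\|_F^2-Cm^2-\sum_j\ln\frac{\beta_j(f(R))}{\beta_j(R)}. \tag{11}$$

*Proof.* Since $K$ is skew-symmetric, $\|(I+K)^{-1}\|\le1$. Consequently,
$$(I+M\Lambda)^{-1}=I-M\Lambda^{1/2}(I+K)^{-1}\Lambda^{1/2}=I-M\Lambda+O(\|K\|). \tag{12}$$
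This inverse is uniformly bounded for any nonnegative diagonal $\Lambda$ with bounded entries.

*Determinant.* The eigenvalues of $K$ are imaginary and bounded, so
$$\ln\det(I+M\Lambda)=\ln\det(I+K)\ge\ln\big(1+\tfrac12\|K\|_F^2\big)\ge c\|K\|_F^2 .$$
Let $E=(I+M\Lambda)^{-1}Y$. For small $\eta$ we have $\|E\|\le Cm\le\frac12$. Then $\det(I+E)>0$ and $\ln\det(I+E)\ge\operatorname{tr}E-Cm^2$.

The matrix $M\Lambda$ couples only different players, and $Y$ couples only the same player. So $\operatorname{tr}(M\Lambda Y)=0$, and (12) gives
$$\operatorname{tr}E\ge\operatorname{tr}Y-Cm\|K\|_F .$$

Finally, $\operatorname{tr}Y=-\sum_js_j$, where $s_j=\sum_a\theta_{j,a}r_j[a]/\beta_j$. We have $|s_j|\le\frac12$, so $s_j\le\ln(1+s_j)+s_j^2$. Also
$$\beta_j(R)(1+s_j)=\sum_a\theta_{j,a}f(R)[j,a]\le\beta_j(f(R)).$$
Combine these estimates, and absorb $Cm\|K\|_F$ by Young's inequality. This proves (11).

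*Injectivity.* Let $R,\tilde R\in\Omega_\rho$ have the same image. Their local decisions differ by at most $2\eta$. So $\|R-\tilde R\|=\|r(\hat z(R))-r(\hat z(\tilde R))\|\le C\eta$. For small $\eta$, along the segment between them each $\beta_j$ varies by at most a factor of two, and $\hat z$, $r$ and $M$ vary by $O(\eta)$.

A coordinate $\tau=(k,a)$ that is positive somewhere on the segment is positive at an endpoint, where $|r[\tau]|/\beta_k\le\eta$. Hence $Y=O(\eta)$ on the whole segment. Formula (8) gives the derivative along the segment at all but finitely many points, since coordinates that are identically zero do not move. Integrating it gives
$$0=\big(I+M(R)\bar\Lambda+O(\eta)\big)(\tilde R-R),$$
where $\bar\Lambda$ is the average of $\Lambda$ along the segment. By (12), this matrix is invertible for small $\eta$. So $R=\tilde R$. ∎

### C.3 The Volume Argument

For rational $\rho>0$ and an integer $n$, let $\Gamma_{\rho,n}$ be the set of $R$ with $\|R\|_\infty\le n$ whose entire orbit lies in $\Omega_\rho$ and has no zero coordinate. This is a Borel set, and $f^T$ is injective on it.

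The area formula [17] says that, on a set where a locally Lipschitz map is injective, the integral of its absolute Jacobian determinant is the volume of the image. Instantaneous regrets are bounded, so
$$\int_{\Gamma_{\rho,n}}\det(f^T)'(R)\,dR=\operatorname{vol}f^T(\Gamma_{\rho,n})\le(2n+CT)^N .$$
Thus $\sum_TT^{-N-2}\det(f^T)'$ is integrable on $\Gamma_{\rho,n}$, and so it is finite almost everywhere. Outside a null subset of $\Gamma_{\rho,n}$,
$$\ln\det(f^T)'(R)\le(N+2)\ln T+O(1). \tag{13}$$
Let $\mathcal N$ be the union of these countably many null sets and the coordinate hyperplanes.

On each open orthant in $\mathcal O$, $\det f'$ is a rational function. It is not identically zero, because $f'(sR)\to I$ as $s\to\infty$ by (8). So $f$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Hence $\bigcup_{t\ge0}f^{-t}(\mathcal N)$ is null.

Take $R^0$ outside this set, and choose a rational $\rho\in(0,\min_jw_j^0]$. By (9) and Lemma A.1, the orbit eventually stays in $\Omega_\rho$. So $R^{t_0}\in\Gamma_{\rho,n}\setminus\mathcal N$ for some $t_0$ and $n$. Sum (11) along the orbit from $t_0$. The last term telescopes to $O(\log T)$. By the chain rule, (9) and (13),
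$$\sum_{t\le T}\big(m_t^2+\|K_t\|_F^2\big)=O(\log T). \tag{14}$$

### C.4 Completing the Proof

Evaluate all quantities at $R^{t-1}$, so that $z=z^t$, and let $\sigma=(j,a)$. Note that $z[\sigma]\le\theta_\sigma z[p_j]$.

First, $\beta_j\le CW_t$. This gives $z[\sigma]\le CW_t^2\theta_\sigma/\beta_j^2$ and $z[\sigma]\le CW_t\Lambda_{\sigma\sigma}$. By (10),
$$\operatorname{Var}(z^t)\le CW_t^2\big(m_t^2+\|K_t\|_F^2\big).$$

Second, let $G_t=1+t\epsilon_t$. Consecutive values of $t\epsilon_t$ differ by $O(1)$, so (5) gives $z[p_j]\beta_j\le n_j\Psi_{t-1}(z^t)\le CG_t$. Hence $z[\sigma]\le CG_t\theta_\sigma/\beta_j$ and $z[\sigma]^2\le CG_t\Lambda_{\sigma\sigma}$. Since $r$ and $M$ are bounded, (10) gives
$$\operatorname{Var}(z^t)\le CG_t\big(m_t+\|K_t\|_F\big).$$
Both claims of the theorem now follow from (14). ∎

## Appendix D. Proof for Theorem 3.5

### D.1 Pure Games

Let $P$ be the set of decision points reached with positive probability when $z^*$ is played. At each $j\in P$, the profile $z^*$ uses a single action $a_j$, and $z^*[j,a_j]=1$. Call the other actions at $j$ *deviations*. Every essential profile also has $\pi[j,a_j]=1$. So it follows the same path and has loss $v$. Consequently, $\mathcal E=\{z:\kappa(z)=0\}$. By Lemma B.5, it suffices to prove that $\sum_t\kappa(z^t)<\infty$.

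Let
$$\nu_t=\sum_{j\in P}\big(1-\hat z_j^t[a_j]\big),\qquad U_T=2+\sum_{t\le T}\nu_t .$$
Since $1-\hat z_j[a_j]\le1-z[j,a_j]$, inequality (1) gives $\nu_t\le C\kappa(z^t)$. Also $\sum_{t\le T}\nu_t^2\le CU_T$.

Let $Q$ be the set of decision points outside $P$ that do not follow a deviation by their own player. Then $z^*[j]=0$ for $j\notin P\cup Q$.

*Regrets in $Q$.* Every history through $j\in Q$ leaves the equilibrium path by a deviation before reaching $j$, and that deviation must be the opponent's. So $\|r_j^t\|\le C\nu_t$. By Lemma A.1,
$$w_j^T\le C\sqrt{U_T}\qquad\text{and}\qquad\|\hat z_j^{t+1}-\hat z_j^t\|\le C\nu_t .$$

*Total movement.* A sequence that contains a deviation has probability at most $\nu_t$. The probability of any other sequence is a product of factors from $Q$ and factors within $\nu_t$ of one. Hence $\|z^{t+1}-z^t\|\le C(\nu_t+\nu_{t+1})$. Lemma A.2(c) gives $W_T\le CU_T$. Lemma A.1(b) then gives
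$$\sum_{t\le T}\mu_t^2\le C\ln U_T .$$

*Regrets in $P$.* For $j\in P$, let $\xi^t=\hat z_j^t-e_{a_j}$, so that $\|\xi^t\|_1\le2\nu_t$. Summation by parts and Cauchy–Schwarz give
$$\sum_{t\le T}\iota_j^t=\sum_{t\le T}\langle\hat l_j^t,\xi^t-\xi^{t+1}\rangle\le C+C\sum_{t<T}\mu_t\nu_{t+1}\le C\sqrt{U_T\ln U_T}.$$
By Lemma A.2(a), $w_j^T\le C\sqrt{U_T\ln U_T}$.

By (3) and (4), these bounds imply
$$c\,(U_T-2)\le\sum_{t\le T}\kappa(z^t)\le\Psi_T(z^*)+C\le C\sqrt{U_T\ln U_T}.$$
So $U_T$ is bounded, and therefore $\sum_t\kappa(z^t)<\infty$. ∎

### D.2 Mixed Games

The function $D+\operatorname{Var}^2$ is continuous in the local decisions, which range over a compact set. In a mixed game it is positive everywhere, so it is at least some $c>0$. For almost every $R^0$, Theorem 3.4 allows us to apply Lemma B.2 with $\chi_t=\operatorname{Var}(z^t)^2$. The run is therefore slow. By Theorem 3.6, $z^t$ does not converge. ∎

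### D.3 Almost Every Game Is Pure or Mixed

The value $v(u)$ is a Lipschitz function of the leaf losses. For a pure profile $\pi$, let $\mathcal L_\pi$ be the set of leaves it reaches, and let
$$g_\pi(u)=v(u)-\sum_{h\in\mathcal L_\pi}\mathrm{ch}(h)\,u(h).$$
A Lipschitz function is differentiable with zero gradient at almost every point of its zero set [17]. Remove the exceptional null set for each of the finitely many $\pi$, and consider any remaining $u$.

If $g_\pi(u)\ne0$ for all $\pi$, the game is mixed by (6). Otherwise there is a $\pi$ with $\partial v/\partial u(h)=\mathrm{ch}(h)$ for all $h\in\mathcal L_\pi$. Let $(x,y)$ be any equilibrium at $u$, and let $s>0$. Using $x$ or $y$ in the perturbed game gives
$$v(u+se_h)\le v(u)+s\,\mathrm{ch}(h)\,x[\sigma_1(h)],\qquad v(u-se_h)\ge v(u)-s\,\mathrm{ch}(h)\,y[\sigma_2(h)].$$
Letting $s\to0$ yields $x[\sigma_1(h)]=y[\sigma_2(h)]=1$ for all $h\in\mathcal L_\pi$. The chance probabilities of these leaves sum to one. So the equilibrium reaches only these leaves, and it does not randomize on the way to them. The game is pure. ∎
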